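\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\SN}{\mathrm{SN}}
\newcommand{\SSS}{\mathrm{SS}}
\allowdisplaybreaks[4]

\begin{document}

\title{Sponsored data with competing ISPs: asymmetric equilibria, price cycles, and the weakest content provider}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sponsored data game of Vyavahare, Manjunath and Nair, in which Internet service providers (ISPs) post sponsorship prices, substitutable content providers (CPs) decide where to sponsor, and users pick an ISP. For two ISPs and two CPs, those authors showed that some CP fails to gain in every \emph{symmetric} equilibrium, and they constructed equilibria in two limiting regimes.

We extend the first result to all pure equilibria, any numbers of ISPs and CPs, and asymmetric user stickiness on a network of Hotelling lines. The CP with the lowest revenue rate never gains, either in equilibrium or along best responses that start without sponsorship. For two ISPs with equal stickiness and two CPs with distinct revenue rates, we show that exactly six types of equilibrium are possible. When the larger rate also exceeds an explicit bound, we give exact thresholds for all equilibria and solve the alternating best response dynamics. Under a fixed tie-breaking rule, the dynamics converge from every start if an equilibrium exists, and enter an explicit price cycle otherwise. Both asymmetric equilibria and nonexistence occur when users are sufficiently sticky.
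\end{abstract}

\section{Introduction}

Under data sponsorship, or zero-rating, a CP pays for the traffic that its users would otherwise pay for. Users have a limited capacity to consume, so one CP's sponsorship takes traffic from the others. An ISP can exploit this pressure when it prices sponsorship. A regulator may therefore ask whether competition among ISPs protects the CPs.

An answer that covers only symmetric equilibria is incomplete. As we show, identical ISPs may have only asymmetric equilibria, or no equilibrium at all. This paper gives an answer that covers these cases.

\subsection{Previous work}

Phalak, Manjunath and Nair \cite{PMN} analyzed surplus extraction by a single ISP. Vyavahare, Manjunath and Nair \cite{VMN} introduced the game with two ISPs and two CPs on which we build.\footnote{A journal version appeared as \cite{VNM}. We have not been able to consult it, and all comparisons and theorem numbers refer to \cite{VMN}.} Their Theorem~2 says that in a symmetric equilibrium at least one CP is no better off than without zero-rating, and that a lone sponsor exactly breaks even. Their Theorems~3 and~4 construct a symmetric equilibrium when the revenue rates are large and their ratio is near $0$ or near $1$. They regarded a full characterization as analytically out of reach. They studied the dynamics by simulation, and reported either symmetric limits or oscillation.

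Several ISPs have also been considered in other models. Hanawal, Malik and Hayel \cite{HMH} study a congestion model in which a CP contracts with at most one ISP. Bayat, Ma, Misra and Rubenstein \cite{BMMR} use a probabilistic choice model with many providers. They prove that a low-value CP loses when it is zero-rated nowhere while a high-value rival is zero-rated, and they treat the other cases numerically. Our surplus theorem also covers the case where the weak CP does sponsor, at prices set strategically by the ISPs.

To accommodate many ISPs we give each pair its own Hotelling line, an idea taken from the spokes model \cite{CR} and from \cite{SE}. The cycles we find are reminiscent of Edgeworth cycles \cite{MT}, although our ISPs are myopic.

\subsection{Preview}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:br} analyzes one ISP's best response. Section~\ref{sec:eq} contains the following results on equilibria.
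\begin{itemize}
\item With any numbers of ISPs and substitutable CPs, the CP with the lowest revenue rate does not gain in any equilibrium. It strictly loses if there is any sponsorship and the rates are not all equal (Theorem~\ref{thm:harm}). This removes the symmetry and duopoly hypotheses of \cite[Theorem~2]{VMN}.
\item In the duopoly of \cite{VMN}, with equal stickiness and distinct rates, there are exactly six types of equilibrium, each with closed-form prices (Theorem~\ref{thm:six}).
\item In that duopoly, above an explicit revenue level, three thresholds determine the equilibrium set for every ratio of the rates (Theorem~\ref{thm:phase}). This replaces the sufficient conditions on the ratio in \cite[Theorems~3 and~4]{VMN} by necessary and sufficient ones.
\end{itemize}
Section~\ref{sec:dyn} solves the dynamics in the last regime, and Section~\ref{sec:discuss} discusses implications and scope. The proofs are in the appendices.

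\section{Model and preliminaries}
\label{sec:model}

There are $K\ge2$ ISPs and $N\ge2$ CPs. CP~$i$ earns $a_i$ per unit of data, where $a_1\ge\dots\ge a_N>0$. Users pay an exogenous price $p$ per unit of unsponsored data. The \emph{offer} of ISP~$j$ is a pair $(q_j,S_j)$, where $S_j$ is its set of sponsors and $q_j\ge0$ is the price they pay per unit. We write $m_j=|S_j|$. For $K=N=2$ the model is that of \cite{VMN}.

\subsection{User behavior}

A subscriber of ISP~$j$ chooses $y\ge0$ with $\sum_i y_i\le c$ to maximize
\[
\sum_i\psi(y_i)-p\sum_{i\notin S_j}y_i .
\]
As in \cite{VMN}, the CPs are substitutable (they share one $\psi$), the function $\psi$ is continuously differentiable, concave and strictly increasing on $\mathbb R_+$, and the maximizer $(\theta_{ij})_i$ is unique. We also assume $0<p<\psi'(0)$, so that users consume something in the absence of sponsorship.

By uniqueness, when there are $m$ sponsors a user consumes a common amount $h_m$ from each sponsor and a common amount $\ell_m$ from each other CP. Let $u_m$ be the user's surplus, and put $n=\ell_0$.

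\begin{lemma}\label{lem:user}
The capacity constraint binds for $m\ge1$, and
\[
\ell_{N-1}\le\dots\le\ell_1<n\le c/N=h_N<h_{N-1}\le\dots\le h_1 .
\]
Moreover, $u_m$ is strictly increasing and concave in $m$.
\end{lemma}

Each pair of ISPs $\{j,k\}$ competes for a mass $\omega_{jk}=\omega_{kj}\ge0$ of users spread uniformly on a Hotelling line. The total mass is $1$, and every ISP lies on a line of positive mass. On this line, the transportation cost rate is $t_{jk}$ toward $j$ and $t_{kj}$ toward $k$. As in \cite{VMN}, all cost rates exceed $u_N-u_0$. With $m$ sponsors, ISP~$j$ has the positive market share
\begin{equation}\label{eq:share}
x_j(m)=\sum_{k\ne j}\omega_{jk}\,\frac{t_{kj}+u_m-u_{m_k}}{t_{jk}+t_{kj}} .
\end{equation}

\subsection{CP behavior}

Per subscriber of ISP~$j$, CP~$i$ earns
\[
v_{ij}=(a_i-q_j\mathbf 1_{\{i\in S_j\}})\,\theta_{ij}.
\]
Its profit is $\sum_jx_j(m_j)v_{ij}$. Without zero-rating, its profit is $a_in$.

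CPs revise their decisions on one ISP at a time. Fix ISP~$j$, the offers of the other ISPs, and $m\ge1$. For $k\ne j$ let
\[
\delta_k=\frac{\omega_{jk}(u_m-u_{m-1})}{(t_{jk}+t_{kj})\,x_j(m)},\qquad \mu=1-\sum_{k\ne j}\delta_k .
\]
Then $\mu=x_j(m-1)/x_j(m)\in(0,1)$. If CP~$i$ joins $m-1$ other sponsors on ISP~$j$, its profit changes by $x_j(m)$ times
\begin{equation}\label{eq:gain}
(a_i-q_j)h_m-\mu a_i\ell_{m-1}-\sum_{k\ne j}\delta_kv_{ik}.
\end{equation}
Joining may pull users away from ISPs on which they consume more of CP~$i$'s content. Nevertheless, it never lowers CP~$i$'s total traffic.

\begin{lemma}\label{lem:traffic}
For every CP~$i$, $h_m\ge\mu\ell_{m-1}+\sum_{k\ne j}\delta_k\theta_{ik}$.
\end{lemma}

\subsection{ISP behavior}

The revenue of ISP~$j$ is
\[
x_j(m_j)\Bigl[q_j\sum_{i\in S_j}\theta_{ij}+p\sum_{i\notin S_j}\theta_{ij}\Bigr].
\]
Given the other offers, $(q_j,S_j)$ is \emph{feasible} if no CP gains by reversing its decision on ISP~$j$. A \emph{best response} is a feasible offer of maximum revenue. One exists, because $S_j=\emptyset$ is feasible at high prices, and the feasible prices for any other $S_j$ form a compact set.

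A \emph{system equilibrium} is a profile of offers each of which is a best response to the others. This is the pure equilibrium notion of \cite{VMN}. We identify offers without sponsors, since their price affects no payoff.

\section{Best response of an ISP}
\label{sec:br}

For an ISP~$k$ with sponsors and $b>0$, let $g_k(b)=(1-q_k/b)h_{m_k}$. A sponsor of ISP~$k$ with revenue rate $b$ earns $b\,g_k(b)$ per subscriber. The following inequality is the basis of our surplus theorem.

\begin{lemma}\label{lem:step}
\textbf{[Marginal sponsor]} Let $(q_j,S_j)$ be a best response with $m\ge1$ sponsors. Then \eqref{eq:gain} vanishes for some $i\in S_j$, and for every $b\in(0,a_i]$,
\[
g_j(b)\le\mu\ell_{m-1}+\sum_{k\ne j:\,i\in S_k}\delta_kg_k(b)+\sum_{k\ne j:\,i\notin S_k}\delta_k\ell_{m_k}.
\]
\end{lemma}

By \emph{the duopoly} we mean the case $K=N=2$, $t_{12}=t_{21}=t$, and $(a_1,a_2)=(a,\rho a)$ with $0<\rho<1$. Following \cite{VMN}, the sponsor sets $\emptyset,\{1\},\{2\},\{1,2\}$ are called NN, SN, NS, SS. Put
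\begin{gather*}
h=h_1,\quad \ell=\ell_1,\quad s=c/2,\\
d=u_1-u_0,\quad e=u_2-u_1 .
\end{gather*}
Then $\ell<n\le s<h$, $h+\ell=2s$, $0<e\le d$ and $t>d+e$. We also use
\begin{align*}
q^*&=a(1-n/h), & \bar q&=a_2(1-\ell/s),\\
r_1&=a(h-n)+p\ell, & r_2&=a_2(h-\ell),\\
G&=a(n-\ell), & D&=(a-a_2)(s-\ell).
\end{align*}

Suppose that the rival's offer has $m$ sponsors and gives CP~$i$ a profit $w_i$ per subscriber. Let $W_k=t+u_k-u_m$, so that $W_1=W_0+d$ and $W_2=W_1+e$. By \eqref{eq:gain}, CP~$i$ is willing to pay up to $A_i$ as the only sponsor and up to $B_i$ as the second sponsor, where
\begin{equation}\label{eq:AB}
\begin{aligned}
W_1(a_i-A_i)h&=W_0a_in+dw_i,\\
W_2(a_i-B_i)s&=W_1a_i\ell+ew_i .
\end{aligned}
\end{equation}
Scaling revenues by $2t$, define $R_0=2pnW_0$ and
\begin{equation}\label{eq:RQ}
\begin{aligned}
R_i&=W_1(A_ih+p\ell)\\
&=W_1\bigl(a_i(h-n)+p\ell\bigr)+d(a_in-w_i),\\
Q_i&=W_2cB_i=W_1a_i(h-\ell)+2e(a_is-w_i).
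\end{aligned}
\end{equation}
Revenue increases with the price for a fixed nonempty sponsor set. This gives the following test, which is essentially \cite[Lemma~9]{VMN}.

\begin{lemma}\label{lem:test}
In the duopoly, the best responses are the feasible offers of highest revenue in this table.
\begin{center}
\begin{tabular}{llll}
 & price & revenue & feasible iff\\\hline
NN & -- & $R_0$ & always\\
SN & $A_1$ & $R_1$ & $A_1\ge\max(B_2,0)$\\
NS & $A_2$ & $R_2$ & $A_2\ge\max(B_1,0)$\\
SS & $\min_iB_i$ & $\min_iQ_i$ & $\min_iB_i\ge0$
\end{tabular}
\end{center}
\end{lemma}

For large $a$ the test reduces to a single sign. Let
\[
a_H=p\,\max\Bigl\{\frac{h}{h-n},\ \frac{2t\ell}{(t-d)(n-\ell)}\Bigr\},
\]
and let $\Phi=R_1-Q_2$, which is a function of the rival's offer.

\begin{lemma}\label{lem:sign}
\textbf{[Two candidate responses]} In the duopoly with $a>a_H$, there is an $\varepsilon>0$ with the following property. Suppose that $a_i\ell-\varepsilon\le w_i\le a_is+\varepsilon$ for $i=1,2$. Then the best response is SN if $\Phi>0$ and SS if $\Phi<0$. If $\Phi=0$, the best responses are exactly these two.
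\end{lemma}

\section{System equilibria}
\label{sec:eq}

\subsection{CP surplus}

Given a profile of offers, link two CPs if they sponsor on a common ISP. Call the connected components \emph{clusters}. A CP that shares no platform is a cluster by itself.

\begin{theorem}\label{thm:harm}
\textbf{[The weakest CP does not gain]} In the model of Section~\ref{sec:model}, with any $K,N\ge2$, the following hold.
\begin{enumerate}
\item In any system equilibrium, let CP~$i$ have the lowest revenue rate in its cluster. Then $v_{ij}\le a_in$ on every ISP~$j$. Its profit equals $a_in$ if no other CP sponsors anywhere, and is strictly smaller otherwise.
\item If CP~$i$ is the only sponsor in a system equilibrium, then $a_i=a_1$. Hence, if $a_1>a_N$, CP~$N$ earns strictly less than $a_Nn$ in every system equilibrium with sponsorship.
\item Let the ISPs play best responses one at a time, in any order. If there are initially no sponsors, then $v_{Nj}\le a_Nn$ for all $j$ at every step. From any other start, $\limsup v_{Nj}\le a_Nn$ for all $j$, provided every ISP moves infinitely often.
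\end{enumerate}
\end{theorem}

Statement~1, applied to symmetric equilibria with $K=N=2$, gives \cite[Theorem~2]{VMN}. The difficulty in general is that an ISP's price need not be set by its weakest sponsor. It may be set by a strong CP that does well on a rival ISP. Lemma~\ref{lem:step} turns that CP's indifference into a bound for every lower revenue rate.

The theorem cannot guarantee more than one loser. For each $N$, there is an equilibrium of some market in which the other $N-1$ CPs strictly gain (Appendix~\ref{app:harm}).

\subsection{Sponsorship configurations in the duopoly}

We first list the possible equilibria, with no restriction on $a$.

\begin{theorem}\label{thm:six}
\textbf{[Six types]} Up to exchanging the ISPs, every system equilibrium of the duopoly is one of the following.
\begin{enumerate}
\item NN--NN.
\item SN--SN, with $q_1=q_2=q^*$.
\item SS--SS, with $q_1=q_2=\bar q$.
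\item SN--NN, with $q_1=q^*$.
\item SN--NS, with $q_i=a_i\bigl[h-n+\frac dt(n-\ell)\bigr]/h$.
\item SS--SN, with $q_1=a-\frac{a\ell+z_1}{s}$ and $q_2=q^*+\frac{d(G-z_1)}{(t-e)h}$, where
\[
z_1=\max\Bigl\{D,\ \frac{e(t-d-e)\,G}{t^2-e^2-de}\Bigr\}.
\]
\end{enumerate}
Each of the six is a system equilibrium for some parameter values.
\end{theorem}

For any parameters, the equilibrium set is thus found by applying Lemma~\ref{lem:test} to six explicit profiles. For $a>a_H$ the outcome has a simple form. Let $\gamma=d^2/(t-e)$, $\eta=G-D$, and
\begin{align*}
\rho_1&=\frac{t\,r_1}{(t+e)\,a(h-\ell)},\\
\rho_2&=\frac{(t-e)r_1-d\,a(s-n)}{(t-d/2)\,a(h-\ell)},\\
\rho_3&=\frac{t\,r_1-\gamma\,a(s-n)}{(t+e-\gamma/2)\,a(h-\ell)}.
\end{align*}

\begin{theorem}\label{thm:phase}
\textbf{[Exact thresholds]} In the duopoly with $a>a_H$, we have $\rho_1,\rho_2\in(0,1)$, and the system equilibria are exactly the following, up to exchanging the ISPs.
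\begin{enumerate}
\item SN--SN at price $q^*$, if and only if $\rho\le\rho_1$.
\item SS--SS at price $\bar q$, if and only if $\rho\ge\rho_2$.
\item SS--SN at prices $\bar q$ and $q^*+\frac{d\eta}{(t-e)h}$, if and only if $\rho_3\le\rho\le\rho_2$. In this case $\rho>\rho_1$, and both CPs earn strictly less than without zero-rating.
\end{enumerate}
In particular, there is no system equilibrium if and only if $\rho_1<\rho<\min(\rho_2,\rho_3)$. In each equilibrium above, no CP gains by reversing its decisions on both ISPs at once.
\end{theorem}

The two symmetric equilibria are those of \cite[Theorems~3 and~4]{VMN}. They do not cover all ratios when users are sticky.

\begin{lemma}\label{lem:width}
Fix $\psi,p,c$ and $a>p\max\{\frac h{h-n},\frac{2\ell}{n-\ell}\}$. Let $C=\frac{G+p\ell}{2a(h-\ell)}$. As $t\to\infty$, eventually $a>a_H$, and
\[
\rho_2-\rho_1\sim C\,d/t,\qquad \rho_3-\rho_1\sim C\,(d/t)^2 .
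\]
\end{lemma}

For all large $t$ we therefore have $\rho_1<\rho_3<\rho_2$. As $\rho$ grows, the market passes through SN--SN, no equilibrium, SS--SN, and SS--SS, in that order.

The same happens for the parameters simulated in \cite{VMN}, namely $\psi(\theta)=\log(1+\theta)$, $p=0.35$, $c=4$ and $t=3$. There $(\ell,n,s,h)=(5,13,14,23)/7$, $d=1.05+\log0.9$, $e=0.25+\log1.225$, and $a_H=0.805$. For $a=7$ the thresholds are
\[
\rho_1\approx0.495,\qquad\rho_3\approx0.515,\qquad\rho_2\approx0.553 .
\]
So at $\rho=0.53$ the only equilibria are asymmetric, and at $\rho=0.5$ there is none.

\section{Best response dynamics}
\label{sec:dyn}

Now let the two ISPs alternate, each playing a best response to the other's latest offer.

\begin{theorem}\label{thm:dyn}
\textbf{[Convergence or a cycle]} Consider the duopoly with $a>a_H$. Let ties be broken in favor of SS, and let the initial offer be arbitrary.
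\begin{enumerate}
\item If a system equilibrium exists, the dynamics converge to one. Each ISP's sponsor set is eventually constant, and the prices converge at least geometrically.
\item Otherwise, the sequence of offers is eventually periodic. One period consists of SS at price $\bar q$, followed by $L$ offers SN at the decreasing prices
\[
q^*+\frac{d\eta}{(t-e)h}\Bigl(\frac dt\Bigr)^{k},\qquad k=0,\dots,L-1,
\]
where
\[
L=1+\Bigl\lceil\log_{t/d}\frac{\gamma\eta}{(t+e)r_2-tr_1}\Bigr\rceil\ge2 .
\]
Throughout the cycle, both CPs earn strictly less than without zero-rating.
\end{enumerate}
\end{theorem}

The cycle has a simple mechanism. An SS offer lowers CP~1's profit per subscriber, so CP~1 will pay the rival a premium to be its only sponsor. The ISPs then compete this premium down, until SS is again the better choice. In the example above with $\rho=0.5$, we get $L=3$. If $\rho_1<\rho_2$, then $L\to\infty$ as $\rho\downarrow\rho_1$.

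\section{Policy implications and scope}
\label{sec:discuss}

In this model, adding ISPs does not protect the weakest CP, and neither does asymmetry between the ISPs. Nor is this conclusion an artifact of equilibrium analysis, since it holds along the adjustment path from a market without sponsors. In the duopoly with $a>a_H$, differentiated platforms and persistent price movements might look like signs of healthy competition. Yet both leave both CPs strictly worse off.

The results assume substitutable CPs and a common exogenous user price, and they concern pure equilibria. Theorem~\ref{thm:harm} does not assert that an equilibrium exists. The exact thresholds and the convergence theorem are proved only for the duopoly with equal stickiness and $a>a_H$. We leave open the limiting behavior of the dynamics for smaller $a$ and for larger markets.

\appendices

\section{Proofs of results in Section~\ref{sec:model}}

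\subsection{Proof of Lemma~\ref{lem:user}}

Since $\psi'>0$, capacity is exhausted whenever some content is free. The number $n$ maximizes $\psi(y)-py$ on $[0,c/N]$. Thus $n>0$, and either $n=c/N$ or $\psi'(n)=p$.

For $1\le m<N$ put $H_m(y)=y+(c-Ny)/m$. Then $h_m=H_m(\ell_m)$. Also, $\ell_m$ is the unique maximizer on $[0,c/(N-m)]$ of a concave function whose derivative is $N-m$ times
\[
\phi_m(y)=\psi'(y)-p-\psi'(H_m(y)).
\]
In both cases for $n$ we have $\phi_m(n)<0$. Hence $\ell_m<n$ and $h_m>c/N$.

Let $m+1<N$. Since $H_{m+1}(\ell_m)\le H_m(\ell_m)$, we have $\phi_{m+1}(\ell_m)\le\phi_m(\ell_m)\le0$. Uniqueness gives $\ell_{m+1}\le\ell_m$. Suppose that $h_{m+1}>h_m$. Then $\ell_{m+1}<\ell_m$, so $\ell_m>0$ and $\phi_m(\ell_m)=0$. For $y$ just above $\ell_{m+1}$ we have $y<\ell_m$ and $H_{m+1}(y)>h_m$, so $\phi_{m+1}(y)\ge0$. This contradicts uniqueness.

The optimal bundle for $m-1$ sponsors is worth at least $u_{m-1}$ after one more CP sponsors. It is then no longer optimal, because $\ell_{m-1}<h_m$. So $u_m>u_{m-1}$. Finally, let $\psi^*(\nu)=\max_{0\le y\le c}(\psi(y)-\nu y)$. Lagrangian duality gives
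\[
u_m=\min_{\nu\ge0}\bigl[\nu c+m\psi^*(\nu)+(N-m)\psi^*(\nu+p)\bigr].
\]
This is a minimum of affine functions of $m$, so it is concave.\qed

\subsection{Proof of Lemma~\ref{lem:traffic}}

Put $\Delta=u_m-u_{m-1}$ and $T_k=t_{kj}+u_m-u_{m_k}$, and note that $T_k>\Delta$. By \eqref{eq:share}, it suffices to prove for each $k\ne j$ that
\[
T_k(h_m-\ell_{m-1})\ge\Delta\,(\theta_{ik}-\ell_{m-1}).
\]
This is clear if $\theta_{ik}\le h_m$.

Otherwise, by Lemma~\ref{lem:user}, CP~$i$ sponsors on ISP~$k$ and $m_k<m$. Every CP then has consumption at least $\ell_{m-1}$ on ISP~$k$. With $m$ sponsors, each non-sponsor has consumption at most $\ell_{m-1}$. These two facts give
\[
\theta_{ik}-\ell_{m-1}\le c-N\ell_{m-1}\le m(h_m-\ell_{m-1}).
\]
Concavity gives $T_k>t_{kj}>u_m-u_0\ge m\Delta$, and the claim follows.\qed

\section{Proofs of results in Section~\ref{sec:br}}

\subsection{Proof of Lemma~\ref{lem:step}}

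If \eqref{eq:gain} were positive for every sponsor, a small price increase would keep all sponsors in and all other CPs out. It would also raise revenue. So \eqref{eq:gain} vanishes for some $i\in S_j$. The affine function
\begin{align*}
F(b)={}&(b-q_j)h_m-\mu b\ell_{m-1}\\
&-\sum_{k\ne j}\delta_k(b-q_k\mathbf 1_{\{i\in S_k\}})\theta_{ik}
\end{align*}
vanishes at $a_i$ and is nondecreasing by Lemma~\ref{lem:traffic}. Hence $F(b)/b\le0$ for $0<b\le a_i$, which is the claim.\qed

\subsection{Responses in the duopoly}

We record two consequences of \eqref{eq:AB} that hold for every $a$. First, against NN or SS, both $A_i$ and $B_i$ are obtained by applying strictly increasing affine functions, independent of $i$, to $a_i$. So
\begin{equation}\label{eq:order}
A_1>A_2\ \text{ and }\ B_1>B_2\quad\text{against NN or SS}.
\end{equation}

Second, write $\SN(z)$ or $\SSS(z)$ for the offer of that type with $w_1=a\ell+z$. Thus $\SN(G)$ has price $q^*$ and $\SSS(D)$ has price $\bar q$. At the prices of Lemma~\ref{lem:test}, the SN and SS responses to these offers are
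\begin{equation}\label{eq:moves}
\begin{aligned}
\SN(z)&\to\SN\bigl(G+\tfrac dt(z-G)\bigr),\\
\SN(z)&\to\SSS\bigl(\max\{D,\tfrac e{t+e}z\}\bigr),\\
\SSS(z)&\to\SN\bigl(G+\tfrac d{t-e}(z-G)\bigr),\\
\SSS(z)&\to\SSS\bigl(D+\tfrac et(z-D)\bigr).
\end{aligned}
\end{equation}
Indeed, $(W_1,W_2)$ equals $(t,t+e)$ against SN and $(t-e,t)$ against SS. In the second line, $w_2=a_2\ell$ gives $B_2=\bar q$, and the two entries of the maximum correspond to $B_2$ and $B_1$. In the fourth line, the response to price $q$ is $B_2=\bar q+\frac et(q-\bar q)$.

\subsection{Proof of Lemma~\ref{lem:sign}}

Evaluating the SN bundle under NN and under SS gives $d\le ph$ and $e\ge p\ell$. The hypothesis $a>a_H$ says that
\begin{equation}\label{eq:high}
q^*>p,\qquad (t-d)G>2tp\ell .
\end{equation}
In particular, $G>p\ell$ and $r_1=q^*h+p\ell>pc\ge2pn$.

Call the rival's offer \emph{regular} if $a_i\ell\le w_i\le a_is$ for both $i$. In that case \eqref{eq:AB} gives $B_i>0$ and $A_i\ge a_i(1-s/h)>0$. We prove three claims for regular offers.

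\textbf{Claim 1: $R_0<R_1<Q_1$.} By \eqref{eq:RQ},
\[
R_1\ge W_0r_1+d\bigl(r_1-a(s-n)\bigr)>R_0 .
\]
Also,
\begin{equation}\label{eq:Q1R1}
Q_1-R_1=W_1(G-p\ell)+2e(as-w_1)+d(w_1-an).
\end{equation}
Since $W_1>d$, this exceeds $d(w_1-a\ell-p\ell)+2e(as-w_1)$, which is affine in $w_1$. At $w_1=as$ the latter is at least $d(G-p\ell)>0$. At $w_1=a\ell$ it equals
\[
ea(h-\ell)-dp\ell\ge p\ell\bigl(a(h-\ell)-ph\bigr)\ge0 .
\]

\textbf{Claim 2: $R_2<\max\{R_1,\min_iQ_i\}$.} Against NN or SS, use \eqref{eq:order}. Against NS, we have $w_1=a_1\ell$ and $w_2\ge a_2\ell$. Thus $A_1/a_1\ge A_2/a_2$, and $R_1>R_2$.

Against SN, suppose that $R_2\ge R_1$. Then
\[
a_2(1-\ell/h)\ge A_2\ge A_1\ge a(1-s/h),
\]
so $\rho\ge1/2$. By \eqref{eq:RQ} and \eqref{eq:high},
\[
R_2=tr_2-(t-d)\rho G+tp\ell<tr_2\le\min_iQ_i .
\]

\textbf{Claim 3: $\Phi<0$ or $A_1>B_2$.} If both fail, then $W_1(A_1h+p\ell)\ge(W_1+e)cA_1$, that is, $W_1\ell(p-A_1)\ge ecA_1$. However,
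\begin{align*}
W_1\ell(p-A_1)&\le W_1\ell(q^*-A_1)=\ell d(w_1-an)/h\\
&\le p\ell a(s-n)\le ea(s-n)\\
&<ea(h-s)\le ecA_1 .
\end{align*}

The three claims and the positivity of $A_i,B_i$ are open conditions in the rival's price. For each nonempty sponsor set, the regular prices form a compact interval, while NN is a single regular offer. So these conditions persist on an $\varepsilon$-neighborhood of the regular offers.

If $\Phi\ge0$, then SN is feasible by Claim~3, and SS yields $Q_2=R_1-\Phi$ by Claim~1. If $\Phi<0$, then SS yields more than $R_1$ by Claim~1. In both cases NN and NS are strictly suboptimal, by Claims~1 and~2.\qed

\section{Proof of Theorem~\ref{thm:harm}}
\label{app:harm}

The weight $\mu$ takes finitely many values, so there is a $\kappa<1$ with $1-\mu\le\kappa$ always.

\textbf{[Statement 1]} Let $b=a_i$, and let $J$ be the set of ISPs on which some member of $i$'s cluster sponsors. All sponsors of an ISP in $J$ belong to this cluster. They therefore have rate at least $b$, and they sponsor only within $J$. Let $E=\max_{j\in J}(g_j(b)-n)^+$, with $E=0$ if $J$ is empty. For $j\in J$, Lemma~\ref{lem:step} gives
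\begin{equation}\label{eq:max}
g_j(b)\le\mu\ell_{m_j-1}+(1-\mu)(n+E)\le n+\kappa E .
\end{equation}
Thus $E\le\kappa E$, and $E=0$. Where CP~$i$ sponsors, $v_{ij}=bg_j(b)\le bn$. Elsewhere, $v_{ij}=b\ell_{m_j}\le bn$.

Suppose that another CP sponsors on some ISP~$j$. If $i\notin S_j$, then $\ell_{m_j}<n$. If $i\in S_j$, then $m_j\ge2$, and \eqref{eq:max} gives $g_j(b)<n$. Market shares are positive, so CP~$i$ earns strictly less than $a_in$.

Suppose instead that no other CP sponsors. Then $v_{ij}=a_in$ on ISPs without sponsors. On every other ISP, CP~$i$ is the marginal sponsor, so
\[
v_{ij}-a_in=\sum_{k\ne j}\delta_k(v_{ik}-a_in).
\]
Hence $\max_j|v_{ij}-a_in|$ is at most $\kappa$ times itself, and so it is zero.

\textbf{[Statement 2]} Suppose that $a_i<a_1$, and let CP~$i$ sponsor on ISP~$j$. We have just shown that $v_{ik}=a_in$ for all $k$. In particular, $q_j=a_i(1-n/h_1)$. With the weights for $m=2$, put
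\[
\beta=1-\Bigl(\mu\ell_1+\sum_{k\ne j}\delta_k\ell_{m_k}\Bigr)\Big/h_2\ \ge0 .
\]
By \eqref{eq:gain}, a CP $i'\ne i$ is willing to pay exactly $a_{i'}\beta$ as second sponsor on ISP~$j$. CP~$i$ is willing to pay at most $a_i\beta$, because $n\ge\ell_{m_k}$. Since CP~1 stays out, $q_j\ge a_1\beta$. So nobody wants to be the second sponsor at a price above $q_j$.

On the other hand, $v_{1k}\le a_1n$ for all $k$. So CP~1 is willing to be the only sponsor at the price $a_1(1-n/h_1)>q_j$. This offer is feasible and raises the revenue of ISP~$j$, a contradiction.

If $a_1>a_N$ and there is any sponsorship, it follows that some CP other than $N$ sponsors. Statement~1 then gives the strict loss.

\textbf{[Statement 3]} Let $E_j=(g_j(a_N)-n)^+$ if ISP~$j$ has sponsors, and $E_j=0$ otherwise. Let $E=\max_jE_j$. Then $v_{Nj}\le a_N(n+E)$ for all $j$. By Lemma~\ref{lem:step}, a move by ISP~$j$ makes $E_j$ at most $\kappa$ times the previous value of $E$. It changes no other $E_k$.

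So $E$ never increases, and it shrinks by a factor $\kappa$ over any stretch in which all ISPs move. With no initial sponsors, $E=0$ throughout.\qed

\textbf{[All other CPs can gain]} Take $K=2$, $\psi(\theta)=\log(1+\theta)$, a common $t>N\psi(c)$, and $p\in[1/2,1)$. The difference $u_N-u_{N-1}$ is nondecreasing in $p$. Let $\Delta_0>0$ be its value at $p=1/2$. Take $a_1=\dots=a_{N-1}=1$, and fix $a_N\in(1-\Delta_0/t,1)$.

Let all CPs sponsor on both ISPs at the price $a_N(1-\ell_{N-1}/h_N)$. By \eqref{eq:gain}, this is the highest feasible price for $N$ sponsors. It yields a revenue of at least $a_N(c-Nn)/2$. No sponsor accepts a price above $1$, so an offer with fewer sponsors yields at most $(1-\Delta_0/t)c/2$.

As $p\uparrow1$ we have $n\to0$. So for $p$ near $1$ the profile is an equilibrium, and each CP $i<N$ earns at least $(1-a_N)c/N>n$.

\section{Proof of Theorem~\ref{thm:six}}

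\textbf{[Configurations]} There are ten unordered pairs of sponsor sets, and we exclude four. NS--NS is excluded by Theorem~\ref{thm:harm}. If NS is feasible against NN or SS, then \eqref{eq:order} gives $A_1>A_2\ge B_1>B_2$. So SN is feasible and strictly better. This excludes NS--NN and NS--SS.

Suppose that SS at price $q$ is a best response to NN. Then $(t+d+e)cq\ge2pnt$, and $q\le\bar q$ by \eqref{eq:AB}. The other ISP can answer with SS at the price $\bar q+\frac et(q-\bar q)\ge q$. This earns at least
\[
tcq\ge\frac{2pnt^2}{t+d+e}>2pn(t-d-e),
\]
which is its revenue from NN. This excludes SS--NN.

\textbf{[Prices]} For SN--SN and SS--SS, the first and last lines of \eqref{eq:moves} are contractions with fixed points $G$ and $D$. For SN--NN, put $w_1=an$ in \eqref{eq:AB}. For SN--NS, put $w_i=a_i\ell$ and $W_1=t$.

For the pair $\SSS(z_1)$, $\SN(z_2)$, the middle lines of \eqref{eq:moves} give
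\[
z_2=G+\tfrac d{t-e}(z_1-G),\qquad z_1=\max\{D,\tfrac e{t+e}z_2\}.
\]
Thus $z_1=\max\{D,f(z_1)\}$, where $f$ is an increasing affine contraction with fixed point
\begin{equation}\label{eq:zdag}
z^\dagger=\frac{e(t-d-e)G}{t^2-e^2-de}\ <\ z_c:=\frac{eG}{t+e}.
\end{equation}
The unique solution is $z_1=\max\{D,z^\dagger\}$.

\textbf{[All types occur]} Types 2, 3 and 6 occur by Theorem~\ref{thm:phase} and Lemma~\ref{lem:width}, whose proofs use only the list just established. Type~1 occurs for small $a$. Indeed, as $a\to0$, against NN we have $Q_i\to0$ and $R_i\to(t+d)p\ell<R_0$. For the other two types let $\psi(\theta)=\log(1+\theta)$.

For type 4 take $p=0.35$, $c=4$ and $a=0.74$. Choose $a_2$ so that $B_2=q^*$ against NN. Then SN is feasible against NN. Since $n>\ell$, this choice gives $q^*<\bar q$, so SN is infeasible against $\SN(G)$. As $t\to\infty$, we have $\rho\to140/207$, and against either offer
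\[
(R_1,R_0,Q_2,R_2)/t\to(1.307,\ 1.300,\ 1.287,\ 0.965)
\]
to three decimals. So SN--NN is an equilibrium for large $t$.

For type 5 take $p=0.3$ and $c=31$, so that $(\ell,n,h)=(2,7/3,29)$. First set $a_1=a_2=1$. As $t\to\infty$, against either offer of type 5, $A_i\to80/87$ and $B_i\to27/31<80/87$. Moreover,
\[
(R_i,Q_i,R_0)/t\to(409/15,\ 27,\ 1.4).
\]
So for large $t$, both single-sponsor offers are strictly feasible and beat SS and NN. The CP that does not sponsor on the rival has the strictly smaller $w_i$, hence the strictly larger $R_i$. These strict inequalities persist when $a_2$ is lowered slightly.\qed

\section{Proofs of Theorem~\ref{thm:phase} and Lemma~\ref{lem:width}}

Let $\Phi_1,\Phi_2,\Phi_3$ be the values of $\Phi$ against $\SN(G)$, $\SSS(D)$ and $\SN(G-\frac{d\eta}{t-e})$ respectively. By \eqref{eq:RQ},
\begin{gather*}
\Phi_1=tr_1-(t+e)r_2,\qquad \Phi_3=\Phi_1+\gamma\eta,\\
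\Phi_2=(t-e)r_1-tr_2+d\eta .
\end{gather*}
Since $\eta=r_2/2-a(s-n)$ and $\gamma<d$, each $\Phi_k$ is a strictly decreasing affine function of $\rho$ that vanishes at $\rho_k$. We need two facts about these signs.

\begin{lemma}\label{lem:eta}
If $\Phi_2\ge0$ and $\min(\Phi_1,\Phi_3)\le0$, then $\eta>0$.
\end{lemma}
\begin{proof}
Expanding both sides shows that
\[
(t-e)\Phi_3=t\Phi_2+e^2r_2-d(t-d)\eta .
\]
If $\Phi_2\ge0$ and $\eta\le0$, this gives $\Phi_1\ge\Phi_3>0$.
\end{proof}

\begin{lemma}\label{lem:close}
Let $a>a_H$ and $D\le z_c$. Then $\Phi_1<0$, and $\Phi<0$ against $\SSS(z)$ for all $z\in[D,z_c]$. In particular, $\Phi_2<0$.
\end{lemma}
\begin{proof}
Against $\SN(G)$ we have $Q_1-Q_2=2(t+e)D-2eG\le0$. Claim~1 in the proof of Lemma~\ref{lem:sign} then gives $Q_2\ge Q_1>R_1$.

Against $\SSS(z)$ we have $Q_1-Q_2=2(t-e)D\le2(t-e)z$. Using \eqref{eq:Q1R1} and $a(s-\ell)\ge G$,
\begin{align*}
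-\Phi&\ge(t-e)(G-p\ell-2z)+(2e-d)(G-z)\\
&=(t+e-d)G-(2t-d)z-(t-e)p\ell\\
&\ge\frac{t(t-d)+e^2}{t+e}\,G-(t-e)p\ell .
\end{align*}
The first term exceeds $(t-d)G/2$, so the expression is positive by \eqref{eq:high}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

The thresholds $\rho_1,\rho_2$ are positive, because $t-e>d$ and $r_1>a(s-n)$. They are below $1$, because Lemma~\ref{lem:close} applies for $\rho$ near $1$.

Every offer listed in Theorem~\ref{thm:six} is regular. For type~6 this follows from $0<q_1\le\bar q$ and $0\le z_2\le\max(D,G)\le a(s-\ell)$. For the other types it is immediate. By Lemma~\ref{lem:sign}, only types 2, 3 and 6 can be equilibria. Type~2 is one if and only if $\Phi_1\ge0$, and type~3 if and only if $\Phi_2\le0$.

Consider type~6. If $D\le z_c$, then $z_1\in[D,z_c]$ by \eqref{eq:zdag}. By Lemma~\ref{lem:close}, SN is not a best response to $\SSS(z_1)$, and the condition $\rho\le\rho_2$ also fails.

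If $D>z_c$, then $z_1=D$ and $z_2=G-\frac{d\eta}{t-e}$. The profile is then an equilibrium if and only if $\Phi_3\le0\le\Phi_2$. In that case Lemma~\ref{lem:eta} gives $\eta>0$. Hence $\Phi_1<0$ and $z_1,z_2<G$. So CP~1 earns less than $an$, while CP~2 earns $a_2\ell<a_2n$.

It remains to consider deviations on both ISPs. In all three equilibria CP~1 sponsors on both ISPs, and CP~2 earns $a_2\ell$ per subscriber on both. Thus $B_2=\bar q$, and both prices are at least $\bar q$ (for an SN offer, by feasibility). So CP~2 earns at most $a_2\ell$ whatever it does.

If CP~1 leaves both ISPs, its profit stays at $an$ in SN--SN, and falls from $a\ell+D$ to $a\ell$ in SS--SS. In SS--SN it is indifferent about leaving the SN platform, so its equilibrium profit is
\[
a\ell+\frac{(t+d+e)D+(t-d-e)G}{2t}.
\]
Leaving both ISPs gives $a\ell+(t-d)G/(2t)$. This is smaller, because $(t+e)D>eG$.\qed

\subsection{Proof of Lemma~\ref{lem:width}}

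The first assertion follows from the formula for $a_H$. At $\rho=\rho_1$ we have $r_2=tr_1/(t+e)$, so
\[
\Phi_2=d\eta-\frac{e^2r_1}{t+e},\qquad\Phi_3=\gamma\eta .
\]
As $t\to\infty$, this value of $\eta$ tends to $r_1/2-a(s-n)=(G+p\ell)/2$. The slopes of $\Phi_2$ and $\Phi_3$ in $\rho$ are both asymptotic to $-ta(h-\ell)$. Dividing the values by the slopes gives the claim.\qed

\section{Proof of Theorem~\ref{thm:dyn}}

\textbf{Step 1: only SN and SS survive.} Let $w_i$ and $w_i'$ be the profits of CP~$i$ per subscriber under an offer and under a best response to it. There are three cases.
\begin{itemize}
\item If CP~$i$ does not sponsor, then $w_i'\in\{a_i\ell,a_in\}$.
\item If it sponsors alone, then $w_i'=(W_0a_in+dw_i)/W_1$.
\item If both sponsor, then $(W_1a_i\ell+ew_i)/W_2\le w_i'\le a_is$.
\end{itemize}
So each move multiplies the distance from $w_i$ to $[a_i\ell,a_is]$ by at most $d/(t-e)<1$. After finitely many moves Lemma~\ref{lem:sign} applies forever, and the offers evolve by \eqref{eq:moves}. The response is SN exactly when $\Phi>0$.

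Let $\bar z=\max(D,G)$. Each line of \eqref{eq:moves} multiplies $(z-\bar z)^+$ by at most $d/(t-e)$. Hence
\begin{equation}\label{eq:limsup}
\limsup z\le\bar z .
\end{equation}

\textbf{Step 2: finitely many switches.} If all late offers are SN, then $z\to G$ geometrically, and $\Phi_1\ge0$ by continuity. If all late offers are SS, then $z\to D$ geometrically, and $\Phi_2\le0$. In either case the limit is an equilibrium, by Theorem~\ref{thm:phase}.

\textbf{Step 3: infinitely many switches.} Suppose that both SN and SS occur infinitely often.

Assume first that $D\le z_c$. By Lemma~\ref{lem:close} and continuity, $\Phi<0$ against $\SSS(z)$ for all $z$ in some interval $[D,z_c+\varepsilon']$ with $\varepsilon'>0$. Here $\bar z=G$, so by \eqref{eq:moves} and \eqref{eq:limsup} every late switch to SS lands in this interval. The last line of \eqref{eq:moves} preserves the interval. So SN never returns, a contradiction.

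Hence $D>z_c$, which gives $\frac e{t+e}\bar z<D$. Every late switch to SS therefore lands exactly on $\SSS(D)$. This offer does not repeat forever, so $\Phi_2>0$. The SN offers that follow it have
\[
z=G-\frac{d\eta}{t-e}\Bigl(\frac dt\Bigr)^k,\qquad k=0,1,\dots
\]
Against the $k$th of them, \eqref{eq:RQ} gives
\[
\Phi=\Phi_1+d(G-z)=\Phi_1+\gamma\eta\,(d/t)^k .
\]
The run returns to $\SSS(D)$ after the first $k$ for which this is nonpositive, and such a $k$ exists by assumption. The expression is a convex combination of $\Phi_1$ and $\Phi_3$. Lemma~\ref{lem:eta} therefore gives $\eta>0$, and so $\Phi_1<0$.

If $\Phi_3\le0$, the first such $k$ is $0$. Each ISP then repeats its own offer, and the dynamics have reached the SS--SN equilibrium.

If $\Phi_3>0$, then $\rho_1<\rho<\min(\rho_2,\rho_3)$, so there is no equilibrium. The first such $k$ is
\[
\bigl\lceil\log_{t/d}\bigl(\gamma\eta/(-\Phi_1)\bigr)\bigr\rceil\ge1,
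\]
which gives the stated cycle. Every offer in it has $z<G$ and $w_2=a_2\ell$, so both CPs strictly lose.

We have shown that each trajectory either converges to an equilibrium or enters the cycle, and that the cycle occurs only when no equilibrium exists. Both statements follow.\qed

\end{document}
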